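# A Short Proof of the Error Bounds for PCA via Very Sparse Random Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pourkamali-Anaraki and Hughes (2014) showed that principal components can be estimated from one random projection of each data sample. Their main result gives the mean of a covariance estimator and bounds its variance, for projections with i.i.d. centered entries and eight finite moments. We give a short, elementary proof with the same hypotheses and constants. The eighth-order calculation for a random matrix reduces to three scalar moments of one column, and one inequality bounds all three. Skewed entries and negative kurtosis are allowed. The proof also shows that the maximum of two constants in the original bound can be replaced by the first alone.

## 1. Introduction

Principal component analysis (PCA) normally starts from a full data matrix, which may be too large to store or transmit. Pourkamali-Anaraki and Hughes (2014), cited below as PH, proposed keeping only a projection $\mathbf R_i^T\mathbf x_i$ of each sample and running PCA on the vectors $\mathbf R_i\mathbf R_i^T\mathbf x_i$. These vectors are sparse when the random matrices $\mathbf R_i$ are sparse enough, which saves both memory and time.

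The guarantees for this method rest on the mean and variance of the resulting covariance estimator (Theorems 3 and 4 of PH). The variance is the hard part, because it requires a bound on $\mathbb E\|\mathbf R\mathbf R^T\mathbf a\|^4$. Written out in entries, this is a sum of eightfold products over six row indices and four column indices. We show how to obtain the bound without classifying those products.

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 explains the simplification, and Section 5 states the results. All proofs appear in the supplementary material after the references.

## 2. Related Work

Sparse projections with entries in $\{-1,0,1\}$ go back to Achlioptas (2001) and Li et al. (2006). The latter work shows how kurtosis enters the variance of projected distances.

The estimators and Theorems 1–4 below are due to PH, apart from the removal of $\xi_2$ in Theorem 4. Their proofs are in a supplement that was not available to us, so we make no line-by-line comparison with it. We know of no other proof of their variance bound. Pourkamali-Anaraki (2016) rederived the mean for fixed data, our Eq. A.2, by an entrywise case analysis of pairs of columns of $\mathbf R\mathbf R^T$, but did not treat the variance. Azizyan et al. (2015) obtained sharp rates for projections onto uniformly random subspaces. Their analysis uses the Beta distributions that arise in that model and does not cover general i.i.d. entries.

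Our tools are standard. Splitting a Gram matrix into independent rank-one terms is a familiar way to compute second moments; see, for example, Lemma 9 of Shestakov et al. (2026). Grouping the fourth moment of a sum by coinciding indices is the device in Cantelli's proof of the strong law. Berahas et al. (2019) apply it to averages of Gaussian gradient estimates, which for a linear objective are Gaussian versions of our vectors $\mathbf u_j$. We add a one-column estimate for arbitrary entry distributions that is accurate enough to recover the constants of PH.

## 3. Problem Formulation and Notation

The samples are
$$\mathbf x_i=\overline{\mathbf x}+\sum_{j=1}^d w_{ij}\sigma_j\mathbf v_j+\mathbf z_i\in\mathbb R^p,\qquad i=1,\dots,n.$$
Here the $\mathbf v_j$ are orthonormal, $\sigma_1>\dots>\sigma_d>0$, and the vectors $\mathbf w_i\sim\mathcal N(\mathbf 0,\mathbf I)$ and $\mathbf z_i\sim\mathcal N(\mathbf 0,\frac{\epsilon^2}{p}\mathbf I)$ are all independent. Set
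$$\mathbf C_{true}=\sum_j\sigma_j^2\mathbf v_j\mathbf v_j^T,\qquad h=\sum_j\sigma_j^2,\qquad \tilde h=\sum_j\sigma_j^4,\qquad \mathrm{SNR}=h/\epsilon^2 .$$

Let $1\le m<p$. The matrices $\mathbf R_i\in\mathbb R^{p\times m}$ are independent of one another and of the data. Their entries are i.i.d. with moments $\mu_k$, where $\mu_1=0$, $\mu_2>0$ and $\mu_8<\infty$. From the observations $\mathbf y_i=\mathbf R_i^T\mathbf x_i$, form
$$\widehat{\overline{\mathbf x}}_n=\frac{1}{nm\mu_2}\sum_{i=1}^n\mathbf R_i\mathbf y_i,\qquad
\widehat{\mathbf C}_n=\frac{1}{nm(m+1)\mu_2^2}\sum_{i=1}^n\mathbf R_i\mathbf y_i\mathbf y_i^T\mathbf R_i^T .$$

Rescaling the entries changes neither estimator, so **we take $\mu_2=1$ throughout**. For another scale, read $\mu_k$ as $\mu_k/\mu_2^{k/2}$. The kurtosis is $\kappa=\mu_4-3\ge-2$, and we put $t=\kappa/(m+1)$.

We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{diag}(\mathbf A)$ for the diagonal part of a matrix, and $(m)_k=m(m-1)\cdots(m-k+1)$.

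## 4. Our Contributions

The proof is short for three reasons.

- **One column suffices.** For fixed $\mathbf a$, the vector $\mathbf R\mathbf R^T\mathbf a$ is a sum of $m$ independent copies of $\langle\mathbf r,\mathbf a\rangle\mathbf r$, where $\mathbf r$ is a column of $\mathbf R$. Its fourth moment depends only on the second-moment matrix of one copy and on the three numbers $\mathbb E[\langle\mathbf r,\mathbf a\rangle^4\|\mathbf r\|^{2k}]$, $k=0,1,2$.
- **One inequality bounds these three numbers.** It follows from exchangeability and the AM–GM inequality, and it absorbs the terms caused by skewness.
- **The data model enters only at the end.** The bound is uniform over unit vectors $\mathbf a$, so the only fourth-order quantity needed from the data is $\mathbb E\|\mathbf x\|^4$.

No result of PH is used. The only outside theorem is the strong law of large numbers, which gives the two convergence statements.

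## 5. Main Results

Theorems 1–4 are numbered as in PH.

### 5.1. Mean and Variance of Center Estimator

**Theorem 1.** *For every $n$, $\mathbb E\,\widehat{\overline{\mathbf x}}_n=\overline{\mathbf x}$. Moreover, $\widehat{\overline{\mathbf x}}_n\to\overline{\mathbf x}$ almost surely.*

**Theorem 2.** *For every $n$,*
$$\mathbb E\|\widehat{\overline{\mathbf x}}_n-\overline{\mathbf x}\|^2=\frac{p}{nm}\left[h\Big(1+\frac1{\mathrm{SNR}}\Big)\Big(1+\frac mp+\frac{\kappa+1}{p}\Big)+\Big(1+\frac{\kappa+1}{p}\Big)\|\overline{\mathbf x}\|^2\right].$$

Both follow from the calculation that gives the mean of the covariance estimator.

### 5.2. Mean and Variance of Covariance Estimator

**Theorem 3.** *Suppose $\overline{\mathbf x}=\mathbf 0$, and let*
$$\alpha=\frac{h}{m+1}+\frac{\kappa+m+p+1}{p(m+1)}\,\epsilon^2,\qquad \mathbf E=t\operatorname{diag}(\mathbf C_{true}),\qquad \mathbf C_\infty=\mathbf C_{true}+\alpha\mathbf I+\mathbf E .$$
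*Then $\mathbb E\,\widehat{\mathbf C}_n=\mathbf C_\infty$ for every $n$, and $\widehat{\mathbf C}_n\to\mathbf C_\infty$ almost surely.*

The variance bound involves two constants, which PH specify through explicit upper bounds. We let $\xi_1$ and $\xi_2$ denote those explicit expressions; Section D discusses the exact constants underlying them. Collected by powers of $m$, the first is
$$\xi_1=1+\frac{K_1}{m}+\frac{K_2}{m^2}+\frac{K_3}{m^3},$$
where
$$
\begin{aligned}
K_1&=6\mu_4+2p,\\
K_2&=4\mu_6+3\mu_4^2+6p\mu_4+p^2+3p,\\
K_3&=\mu_8+2p\mu_6+p\mu_4^2+p^2\mu_4 .
\end{aligned}
$$
The second is
$$\xi_2=1+\frac{2\mu_4+2p+10}{m}+\frac{(p+\mu_4)^2+26\mu_4+13p+7}{m^2}+\frac{6\mu_6+5\mu_4^2+13p\mu_4+2p^2}{m^3}.$$

**Theorem 4.** *Suppose $\overline{\mathbf x}=\mathbf 0$. With $\xi=\max(\xi_1,\xi_2)$ and $\beta=\alpha/h$, let*
$$
\begin{aligned}
\tau_1&=\xi\left\{\Big(1+\frac1{\mathrm{SNR}}\Big)^2+2\Big(\frac{\tilde h}{h^2}+\frac{2}{p\,\mathrm{SNR}}+\frac{1}{p\,\mathrm{SNR}^2}\Big)\right\},\\
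\tau_2&=\frac{\tilde h}{h^2}\cdot\frac{p-1+(1+t)^2}{p}+\beta\,(2+\beta p+2t).
\end{aligned}
$$
*Then $\tau_2\ge0$ and*
$$\mathbb E\|\widehat{\mathbf C}_n-\mathbf C_\infty\|_F^2\le\frac1n(\tau_1-\tau_2)h^2. \tag{5.1}$$
*The same inequality holds with $\xi=\xi_1$.*

The core of Theorem 4 is the following estimate, which does not involve the data model.

**Proposition 5.** *Let $\mathbf R$ be distributed as $\mathbf R_1$. For every $\mathbf a\in\mathbb R^p$,*
$$\frac{\mathbb E\|\mathbf R\mathbf R^T\mathbf a\|^4}{m^2(m+1)^2}\le\left(\xi_1-\frac{2m+1}{(m+1)^2}\right)\|\mathbf a\|^4 .$$

The subtracted term is needed only when $\kappa<0$, as happens for $\pm1$ entries.

### 5.3. Consequences for PC Accuracy

The matrix $\mathbf C_{true}+\alpha\mathbf I$ has the true principal components (PCs) as its leading eigenvectors. By Eq. 5.1 and Markov's inequality, for any $\eta>0$,
$$\|\widehat{\mathbf C}_n-(\mathbf C_{true}+\alpha\mathbf I)\|_2\le\|\mathbf E\|_2+\eta$$
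with probability at least $1-(\tau_1-\tau_2)h^2/(n\eta^2)$. This is Eq. 5.3 of PH, the starting point of their tradeoffs between memory, computation and accuracy. It can now be used with $\xi=\xi_1$.

## 6. Conclusions

The mean and variance guarantees for PCA from i.i.d. random projections follow from the moments of a single projection vector. This gives an elementary proof for all admissible entry distributions, and shows that one of the two constants in the variance bound can be dropped.

## References

D. Achlioptas. Database-friendly random projections. In *PODS*, pages 274–281, 2001.

M. Azizyan, A. Krishnamurthy, and A. Singh. Extreme compressive sampling for covariance estimation. arXiv:1506.00898, 2015.

A. S. Berahas, L. Cao, K. Choromanski, and K. Scheinberg. A theoretical and empirical comparison of gradient approximations in derivative-free optimization. arXiv:1905.01332, 2019.

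P. Li, T. Hastie, and K. Church. Very sparse random projections. In *KDD*, pages 287–296, 2006.

F. Pourkamali-Anaraki. Estimation of the sample covariance matrix from compressive measurements. *IET Signal Processing*, 2016. arXiv:1512.08887.

F. Pourkamali-Anaraki and S. M. Hughes. Memory and computation efficient PCA via very sparse random projections. In *ICML*, PMLR 32(2):1341–1349, 2014.

A. Shestakov, V. Aletov, and A. Beznosikov. On Johnson-Lindenstrauss transforms for Byzantine-robust optimization. arXiv:2610.27989, 2026.

## Supplementary Material

Fix $\mathbf a\in\mathbb R^p$. For a column $\mathbf r=(r_1,\dots,r_p)^T$ of $\mathbf R$, put
$$Y=\langle\mathbf r,\mathbf a\rangle,\qquad N=\|\mathbf r\|^2,\qquad \mathbf u=Y\mathbf r,\qquad \mathbf M=\mathbb E\,\mathbf u\mathbf u^T .$$
Then $\mathbb E\,\mathbf u=\mathbf a$ and $\mathbf R\mathbf R^T\mathbf a=\mathbf u_1+\dots+\mathbf u_m$, where the $\mathbf u_j$ are independent copies of $\mathbf u$.

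### A. Proofs of Theorems 1–3

A monomial in $r_1,\dots,r_p$ has mean zero if some variable occurs to the first power. Hence
$$M_{ij}=2a_ia_j\quad(i\ne j),\qquad M_{ii}=\|\mathbf a\|^2+(\mu_4-1)a_i^2 . \tag{A.1}$$
It follows that $\mathbf R\mathbf R^T\mathbf a$ has mean $m\mathbf a$ and second-moment matrix
$$m\mathbf M+m(m-1)\mathbf a\mathbf a^T=m\left[(m+1)\mathbf a\mathbf a^T+\|\mathbf a\|^2\mathbf I+\kappa\operatorname{diag}(\mathbf a\mathbf a^T)\right]. \tag{A.2}$$

Apply this conditionally on $\mathbf a=\mathbf x_i$. The formula for the mean gives $\mathbb E\,\widehat{\overline{\mathbf x}}_n=\overline{\mathbf x}$. The trace of Eq. A.2 gives
$$n\,\mathbb E\|\widehat{\overline{\mathbf x}}_n-\overline{\mathbf x}\|^2=\frac{m+1+p+\kappa}{m}\big(h+\epsilon^2+\|\overline{\mathbf x}\|^2\big)-\|\overline{\mathbf x}\|^2,$$
which is Theorem 2.

If $\overline{\mathbf x}=\mathbf 0$, then $\mathbb E\,\mathbf x_i\mathbf x_i^T=\boldsymbol\Sigma:=\mathbf C_{true}+\frac{\epsilon^2}{p}\mathbf I$, and Eq. A.2 gives
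$$\mathbb E\,\widehat{\mathbf C}_n=\boldsymbol\Sigma+\frac{\operatorname{tr}\boldsymbol\Sigma}{m+1}\mathbf I+t\operatorname{diag}(\boldsymbol\Sigma)=\mathbf C_\infty .$$
Both estimators are averages of integrable i.i.d. terms, so they converge almost surely to their means. This proves Theorems 1 and 3. ∎

### B. Proof of Proposition 5

By homogeneity, assume $\|\mathbf a\|=1$. Let $q=\sum_i a_i^4\in[0,1]$, so that $\sum_{i\ne j}a_i^2a_j^2=1-q$.

**Lemma 6.** *For every unit vector $\mathbf a$,*
$$\mathbb E\,Y^4\le\mu_4+2,\qquad \mathbb E\,Y^4N\le\mu_6+(p+7)\mu_4+3p,\qquad \mathbb E\,Y^4N^2\le K_3+3K_2 .$$

*Proof.* For $f\in\{1,N,N^2\}$ we have the following moments.

| | $f=1$ | $f=N$ | $f=N^2$ |
|---|---|---|---|
| $f_4=\mathbb E\,r_1^4f$ | $\mu_4$ | $\mu_6+(p-1)\mu_4$ | $\mu_8+(p-1)\big(2\mu_6+\mu_4^2+(p-2)\mu_4\big)$ |
| $f_{22}=\mathbb E\,r_1^2r_2^2f$ | $1$ | $2\mu_4+p-2$ | $2\mu_6+2\mu_4^2+(p-2)(5\mu_4+p-3)$ |
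| $f_{31}=\mathbb E\,r_1^3r_2f$ | $0$ | $\mu_3^2$ | $3\mu_3\mu_5+2(p-2)\mu_3^2$ |
| $f_{211}=\mathbb E\,r_1^2r_2r_3f$ | $0$ | $0$ | $2\mu_3^2$ |

For the first two rows, split off from $N$ the sum of the $k$ squares not displayed, where $k=p-1$ or $p-2$. This sum is independent of the displayed variables and has first two moments $k$ and $k\mu_4+k(k-1)$. For the last two rows, keep only the monomials of $f$ that contain every variable displayed to the first power. The same rule gives $\mathbb E\,r_1r_2r_3r_4f=0$.

Expanding $Y^4$ and using exchangeability,
$$\mathbb E\,Y^4f=qf_4+3(1-q)f_{22}+4f_{31}\sum a_i^3a_j+6f_{211}\sum a_i^2a_ja_k . \tag{B.1}$$
The sums run over ordered tuples of distinct indices, and the last is empty if $p=2$. Summing the AM–GM inequalities $4|a_i^3a_j|\le\frac8pa_i^4+\frac p2a_i^2a_j^2$ and $2a_i^2|a_ja_k|\le a_i^2(a_j^2+a_k^2)$ gives
$$4\sum|a_i^3a_j|\le8q+\tfrac p2(1-q),\qquad \sum a_i^2|a_ja_k|\le p(1-q).$$
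Thus
$$\mathbb E\,Y^4f\le qU+(1-q)V\le\max(U,V),\tag{B.2}$$
where
$$U=f_4+8|f_{31}|,\qquad V=3f_{22}+\tfrac p2|f_{31}|+6p\,f_{211}.$$

By Cauchy–Schwarz, $1\le\mu_4$, $\mu_3^2\le\mu_4$, $\mu_4^2\le\mu_6$ and $\mu_5^2\le\mu_4\mu_6$.

For $f=1$ we have $U=\mu_4$ and $V=3$. For $f=N$ we have $U\le\mu_6+(p+7)\mu_4$ and $V\le(\frac p2+6)\mu_4+3p$. These give the first two claims.

For $f=N^2$, use $2|\mu_3\mu_5|\le2\mu_4\sqrt{\mu_6}\le\mu_6+\mu_4^2$ to get $|f_{31}|\le\frac32(\mu_6+\mu_4^2)+2(p-2)\mu_4$. Then
$$
\begin{aligned}
U&\le\mu_8+(2p+10)\mu_6+(p+11)\mu_4^2+(p^2+16p)\mu_4,\\
V&\le(\tfrac34p+6)(\mu_6+\mu_4^2)+(p^2+25p)\mu_4+3p^2,\\
K_3+3K_2&=\mu_8+(2p+12)\mu_6+(p+9)\mu_4^2+(p^2+18p)\mu_4+3p^2+9p .
\end{aligned}
$$
Since $\mu_6\ge\mu_4^2$, the last line is at least $U$, and it exceeds $V$ by at least $p(\frac32\mu_4^2-7\mu_4+9)$. This quadratic is positive because its discriminant is $49-54<0$. ∎

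Now expand
$$\|\mathbf R\mathbf R^T\mathbf a\|^4=\sum_{i,j,k,l=1}^m\langle\mathbf u_i,\mathbf u_j\rangle\langle\mathbf u_k,\mathbf u_l\rangle$$
and group the terms by the number of distinct indices. In expectation, a vector whose index occurs once may be replaced by its mean $\mathbf a$. Also $\|\mathbf u\|^2=Y^2N$, $\langle\mathbf u,\mathbf a\rangle=Y^2$ and $\mathbb E\langle\mathbf u_1,\mathbf u_2\rangle^2=\|\mathbf M\|_F^2$. Therefore
$$\mathbb E\|\mathbf R\mathbf R^T\mathbf a\|^4=m\,b_1+(m)_2\,b_2+(m)_3\,b_3+(m)_4, \tag{B.3}$$
where
$$b_1=\mathbb E\,Y^4N^2,\qquad b_2=4\,\mathbb E\,Y^4N+(\operatorname{tr}\mathbf M)^2+2\|\mathbf M\|_F^2,\qquad b_3=2\operatorname{tr}\mathbf M+4\,\mathbb E\,Y^4 .$$
Here $b_2$ collects the four index patterns with a triple and the three with two pairs, and $b_3$ collects the six with exactly one pair.

By Eq. A.1, $\operatorname{tr}\mathbf M=p+\mu_4-1$ and
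$$\|\mathbf M\|_F^2=p+2(\mu_4-1)+(\mu_4-1)^2q+4(1-q)\le p+\mu_4^2+3 . \tag{B.4}$$
Together with Lemma 6, this gives
$$b_1\le K_3+3K_2,\qquad b_2\le K_2+9p+26\mu_4+7\le K_2+5K_1+7,\qquad b_3\le K_1+6 .$$
Substitute into Eq. B.3 and use $m+7(m)_2+6(m)_3+(m)_4=m^4$:
$$\mathbb E\|\mathbf R\mathbf R^T\mathbf a\|^4\le mK_3+m(m+2)K_2+m(m-1)(m+3)K_1+m^4 .$$
Each of $m^2$, $m(m+2)$ and $(m-1)(m+3)$ is at most $(m+1)^2$. After division by $m^2(m+1)^2$, the right side is therefore at most
$$\frac{K_3}{m^3}+\frac{K_2}{m^2}+\frac{K_1}{m}+\frac{m^2}{(m+1)^2}=\xi_1-\frac{2m+1}{(m+1)^2}.\qquad∎$$

### C. Proof of Theorem 4

It suffices to treat $\xi=\xi_1$. Since $\kappa\ge-2$, we have $1+t\ge\frac{m-1}{m+1}\ge0$ and $\alpha\ge0$. Hence $\tau_2\ge0$.

Let $Q=\mathbb E\|\mathbf x_1\|^4$. If $\lambda_j$ are the eigenvalues of $\boldsymbol\Sigma$, then $\|\mathbf x_1\|^2$ is distributed as $\sum_j\lambda_jg_j^2$ with independent standard normal $g_j$. Thus
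$$Q=(\operatorname{tr}\boldsymbol\Sigma)^2+2\operatorname{tr}(\boldsymbol\Sigma^2)=(h+\epsilon^2)^2+2\Big(\tilde h+\frac{2h\epsilon^2+\epsilon^4}{p}\Big).$$
In particular, $\xi_1Q=\tau_1h^2$ and $Q\ge2\tilde h$.

The estimator $\widehat{\mathbf C}_n$ averages i.i.d. matrices with mean $\mathbf C_\infty$, and $\|\mathbf v\mathbf v^T\|_F^2=\|\mathbf v\|^4$ for every vector $\mathbf v$. Proposition 5, applied conditionally on $\mathbf x_1$, gives
$$
\begin{aligned}
n\,\mathbb E\|\widehat{\mathbf C}_n-\mathbf C_\infty\|_F^2&=\frac{\mathbb E\|\mathbf R_1\mathbf R_1^T\mathbf x_1\|^4}{m^2(m+1)^2}-\|\mathbf C_\infty\|_F^2\\
&\le\tau_1h^2-\frac{4m\tilde h}{(m+1)^2}-\|\mathbf C_\infty\|_F^2 .
\end{aligned}\tag{C.1}
$$

Put $\mathbf D=\operatorname{diag}(\mathbf C_{true})$. Expanding the squared norm of $\mathbf C_\infty=\mathbf C_{true}+\alpha\mathbf I+t\mathbf D$ gives
$$\|\mathbf C_\infty\|_F^2=\tau_2h^2+\big((1+t)^2-1\big)\big(\|\mathbf D\|_F^2-\tilde h/p\big). \tag{C.2}$$
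The first factor in the product is at least $(\frac{m-1}{m+1})^2-1=-\frac{4m}{(m+1)^2}$. The second lies in $[0,\tilde h]$, because
$$\tilde h/p\le h^2/p=(\operatorname{tr}\mathbf D)^2/p\le\|\mathbf D\|_F^2\le\|\mathbf C_{true}\|_F^2=\tilde h .$$
So $\|\mathbf C_\infty\|_F^2\ge\tau_2h^2-4m\tilde h/(m+1)^2$. Substituting into Eq. C.1 proves Eq. 5.1. ∎

### D. A Remark on Exact Constants

This section is not needed for Theorems 1–4. Eqs. B.1 and B.3 and the equality in Eq. B.4 are exact. When $\mu_3=0$, they show that for unit $\mathbf a$,
$$\frac{\mathbb E\|\mathbf R\mathbf R^T\mathbf a\|^4}{m^2(m+1)^2}=q\,\xi_1^*+(1-q)\,\xi_2^*,$$
where $\xi_1^*$ and $\xi_2^*$ come from setting $q=1$ and $q=0$ in those formulas.

Proposition 5 gives $\xi_1^*\le\xi_1$. At $q=0$,
$$b_1\le6\mu_6+6\mu_4^2+15p\mu_4+3p^2,\qquad b_2\le(p+\mu_4)^2+26\mu_4+12p,\qquad b_3=2\mu_4+2p+10 .$$
In Eq. B.3, keep $(m)_2=m^2-m$ in front of $(p+\mu_4)^2$ and use $(m)_k\le m^k$ elsewhere. This gives $\xi_2^*\le\xi_2$, and so recovers the second expression of PH as well.

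If also $\kappa\ge0$, the product in Eq. C.2 is nonnegative, so Eq. 5.1 holds even with $\xi=\max(\xi_1^*,\xi_2^*)$. This covers Gaussian entries and the sparse-Bernoulli entries of PH with sparsity parameter $s\ge3$.

That sharper form can fail when $\kappa<0$. Take $d=1$, $\mathbf v_1=\mathbf e_1$ and $\epsilon=0$. Let the entries be symmetric, with absolute value $L$ with probability $L^{-7}$ and absolute value $1$ otherwise, and rescale them to unit variance. As $L\to\infty$, we have $\mu_4,\mu_6\to1$ and $\mu_8\to\infty$. Only $\xi_1^*$ involves $\mu_8$, so for large $L$ we have $\xi_1^*>\xi_2^*$ and $-1\le t<0$. The equalities in Eqs. C.1 and C.2 then give
$$n\,\mathbb E\|\widehat{\mathbf C}_n-\mathbf C_\infty\|_F^2=\xi_1^*Q-\tau_2h^2+\big(1-(1+t)^2\big)(1-1/p)\,\tilde h>\xi_1^*Q-\tau_2h^2 .$$
By continuity, the strict inequality persists for small $\epsilon>0$. This is why we state Theorem 4 for general entries with the explicit constants $\xi_1$ and $\xi_2$.
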